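# The Price of Hearing One Neighbor in the Friedkin-Johnsen Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast agents can reach the Friedkin-Johnsen equilibrium when each hears one random neighbor per round. For maximum degree $d$ and self confidence at least $\rho$, the optimal number of rounds per digit of accuracy is $\Theta(d+\sqrt{d/\rho})$. A linear update rule attains this rate, and no protocol beats it, even with unbounded messages. We then show that, at finite precision, no choice of regular network removes the polynomial cost in the degree. For fixed self confidence and *every* $d$-regular graph, any protocol with messages of $(1-\epsilon)\log_2 d$ bits needs $d^{\Omega(\epsilon)}$ rounds to reach accuracy $c/d$, whereas $O(\log^2 d)$ rounds suffice with full information. This holds for agents who know the graph, see who is speaking and have unbounded memory. The proof uses a maximum principle for a complex heat equation.

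**Keywords:** Opinion dynamics · Limited information · Lower bounds

## 1 Introduction

### 1.1 Friedkin-Johnsen Model

An instance of the Friedkin-Johnsen model (FJ-model) [2] consists of an undirected graph $G(V,E)$ on $n$ agents, internal opinions $s\in[0,1]^n$ and self confidence coefficients $\alpha\in[\rho,1]^n$, where $0<\rho\le 1/2$. Agent $i$ has neighbors $N_i$ and degree $1\le d_i\le d$, where $d\ge3$. Opinions evolve by

$$x_i(t)=(1-\alpha_i)\frac{\sum_{j\in N_i}x_j(t-1)}{d_i}+\alpha_is_i. \tag{1}$$

This is best response play in a quadratic game [3], and it converges to the unique equilibrium $x^*$ at rate $(1-\rho)^t$, see [4].

The manuscript [1] asks how much of this speed survives if an agent hears a single neighbor per round. It introduces two oracles, whose choices are independent across agents and rounds.

- The *unlabeled* oracle gives agent $i$ the current message of a uniformly random $j\in N_i$.
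- The *labeled* oracle gives her the name $j$ as well.

In [1] the message of an agent is her opinion. For the labeled oracle, [1] stores the last opinion heard from each neighbor. Up to logarithms, its analysis gives $d/\rho$ rounds per digit with high probability, and an expected error that decays exponentially in $\sqrt t$. Fotakis, Kandiros, Kontonis and Skoulakis [5] reach error $\varepsilon$ in $\tilde O(\log^2(1/\varepsilon))$ rounds on a fixed instance. The lower bounds in both works come from stars, whose center has too few samples to estimate a mean, and [1] points out the difficulty of proving strong bounds for unrestricted protocols.

Our lower bounds allow all protocols. In a *protocol*, the messages and opinions of agent $i$ are arbitrary functions of $s_i$, the answers she has received, her name, $G$, $\alpha$ and shared random coins. The protocol has *precision* $S\ge2$ if all messages belong to a set of $S$ values. A message may be a rounded opinion, one digit of an opinion, or anything else.

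Our upper bound uses the following rule for the labeled oracle, in which the message is the opinion itself. Let

$$\tau=d+\sqrt{d/\rho},\qquad \eta=\frac1{200},\qquad \gamma=\frac{\eta}{\tau},\qquad r=\frac{4\tau}{d}.$$

Agent $i$ keeps two numbers $u_i,z_i$ and, for each neighbor $j$, the *disagreement* $M_i(j)$ she last observed with $j$. Initially $x_i=u_i=z_i=s_i$ and $M_i=0$. On hearing $(j,x_j)$ she computes

$$g_i=\alpha_i(x_i-s_i)+(1-\alpha_i)\Big(x_i-x_j-M_i(j)+\frac1{d_i}\sum_{l\in N_i}M_i(l)\Big)$$

and sets, in this order,

$$\begin{aligned}
M_i(j)&\leftarrow x_i-x_j,\\
z_i&\leftarrow(1-\gamma)(z_i-\eta r g_i)+\gamma u_i,\\
u_i&\leftarrow(1-1/d)\,u_i+(x_i-\eta g_i)/d,\\
x_i&\leftarrow (z_i+ru_i)/(1+r).
\end{aligned}\tag{2}$$

Opinions are real numbers here and may temporarily leave $[0,1]$.

### 1.2 Our Results

Our first two theorems determine the optimal rate in the labeled setting.

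**Theorem 1.** *For every instance, the update rule (2) satisfies*
$$\mathbf E\,\|x(t)-x^*\|_\infty\le 3\tau\sqrt n\;e^{-t/(400\tau)}.$$

**Theorem 2.** *For all $d,\rho$ and $t\ge1$ there are a tree with at most $2t+d+1$ nodes and maximum degree $d$, and coefficients $\alpha_i\ge\rho$, such that every protocol has, for some $s$,*
$$\mathbf E\,\|x(t)-x^*\|_\infty\ge \frac cd\,e^{-24t/\tau},$$
*where $c>0$ is a universal constant.*

Thus a digit costs $\Theta(d+\sqrt{d/\rho})$ rounds. When $\rho=O(1/d)$ this is $O(1/\rho)$, so one neighbor per round matches the worst-case rate of the original rule (1).

Rule (2) adapts the SAGA estimator [6] and Katyusha momentum [7] to a setting where only the listener reacts to a sampled edge. The form of $\tau$ is familiar from finite-sum optimization [8], and Theorem 2 follows the path constructions of decentralized optimization [9].

The hard instance of Theorem 2 has bottlenecks, as stars do. On a well-connected graph one could hope that agents share the work of listening. Indeed, on the complete graph, agents who forward everything they know learn all of $s$ in $O(\log n)$ rounds with high probability. Our main lower bound shows that with short messages this hope fails on every graph of large minimum degree.

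**Theorem 3.** *Let $G$ be any graph with all degrees in $[d_0,d]$, let $\alpha\in[\rho,1-\rho]^n$, and consider any protocol of precision $S$ with either oracle. Put $D=d_0/S$. If $G$ is complete and the oracle is unlabeled, put $D=n^2/S$ instead. Then for every $1\le t\le c\,(D/\log^2d)^{1/9}$ there is $s\in\{0,1\}^n$ with*
$$\mathbf E\,\|x(t)-x^*\|_\infty\ \ge\ \frac cd\Big(\frac{d_0}{d}\Big)^{3/2}\Big(\frac{D}{t^9\log^2d}\Big)^{1/8},$$
*where $c\in(0,1)$ depends only on $\rho$.*

Fix $\rho$ and any $d$-regular graph. If $S\le d^{1-\epsilon}$, the worst-case error stays above $c/d$ for $d^{\epsilon/9-o(1)}$ rounds. Agents who hear all their neighbors beat this accuracy in $O(\log^2d)$ rounds with $S=2$, by running (1) one bit at a time. Limited information therefore causes an exponential slowdown on every regular graph. On the complete graph with the unlabeled oracle, the slowdown persists when opinions are spoken to within $n^{-2+\epsilon}$, far more finely than the accuracy sought.

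The direction of communication matters. If agents can send messages to random agents, averaging on the complete graph takes $O(\log (n/\varepsilon))$ rounds [10]. The closest lower bounds we know for agents who only listen assume noisy observations [11], a fixed memoryless rule [12], or a single observer with bounded memory [13,14]. Theorem 3 makes none of these assumptions.

We do not claim that the exponent $1/9$ is tight. We also leave open whether Theorem 3 extends to messages of $C\log d$ bits for every constant $C$.

## 2 Full memory with momentum

In this section we prove Theorem 1. We subtract $x^*$ from $x,u,z$, and $x_i^*-x_j^*$ from $M_i(j)$, keeping the same names. This preserves (2). Agents with $\alpha_i=1$ never move, so all vectors below vanish on them. For such vectors define

$$\langle a,b\rangle=\sum_{i:\alpha_i<1}\frac{d_i}{1-\alpha_i}a_ib_i,\qquad (La)_i=\alpha_ia_i+\frac{1-\alpha_i}{d_i}\sum_{j\in N_i}(a_i-a_j).$$

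Write $\|a\|^2=\langle a,a\rangle$, so that $\|a\|_\infty\le\|a\|$. The operator $L$ is self-adjoint, with quadratic form

$$Q(a)=\langle a,La\rangle=\sum_{i:\alpha_i<1}\frac{d_i\alpha_i}{1-\alpha_i}a_i^2+\sum_{\{i,j\}\in E}(a_i-a_j)^2 .$$

Hence $\rho\|a\|^2\le Q(a)\le2\|a\|^2$.

Fix a round. Expectations are conditional on its initial state, and $+$ marks updated values. We have $\mathbf E g=Lx$. Let $v=\mathbf E\|g-Lx\|^2$ and $y=x-\eta g$.

**Lemma 1.**
$$\begin{aligned}
\mathbf E\Big[\frac{\|z^+\|^2}{(1-\gamma)\eta r^2}+dQ(u^+)\Big]\le{}&\frac{\|z\|^2}{\eta r^2}+\Big(d+\frac1{2r}\Big)Q(u)-\frac2rQ(x)\\
&-Q(x-u)-\frac12\mathbf EQ(y-u)+2\eta v .
\end{aligned}$$

*Proof.* Since $z=x+r(x-u)$,
$$2\langle Lx,z\rangle=2Q(x)+r\big(Q(x)-Q(u)+Q(x-u)\big).$$
By convexity, $\|z^+\|^2\le(1-\gamma)\|z-\eta rg\|^2+\gamma Q(u)/\rho$. Also $\tau^2\ge d/\rho$ gives $\gamma/((1-\gamma)\eta r^2\rho)\le1/(2r)$. Therefore
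$$\frac{\mathbf E\|z^+\|^2}{(1-\gamma)\eta r^2}\le\frac{\|z\|^2}{\eta r^2}-\Big(1+\frac2r\Big)Q(x)+\Big(1+\frac1{2r}\Big)Q(u)-Q(x-u)+\eta\mathbf E\|g\|^2 .$$
For the second term we have
$$dQ(u^+)=(d-1)Q(u)+Q(y)-(1-1/d)Q(y-u),$$
$$\mathbf EQ(y)\le Q(x)-2\eta\|Lx\|^2+2\eta^2\mathbf E\|g\|^2.$$
Add these relations and use $\mathbf E\|g\|^2=\|Lx\|^2+v$ and $\eta+2\eta^2\le2\eta$. ∎

Next we measure how outdated the tables are. Let $m_{ij}=M_i(j)-(u_i-u_j)$ and
$$R=\sum_i\sum_{j\in N_i}m_{ij}^2,\qquad \Psi=\sum_id_i\sum_{j\in N_i}m_{ij}^2\le dR .$$

**Lemma 2.** *We have $v\le2R+4Q(x-u)$ and*
$$\mathbf E\Psi^+\le\Psi-R/2+3Q(x-u)+6\,\mathbf EQ(y-u).$$

*Proof.* Put $a_{ij}=(x-u)_i-(x-u)_j$ and $b_{ij}=(y-u)_i-(y-u)_j$. Over ordered pairs of neighbors, $\sum a_{ij}^2\le2Q(x-u)$ and $\sum b_{ij}^2\le2Q(y-u)$. The random part of $g_i$ is $(1-\alpha_i)(a_{ij}-m_{ij})$ for a uniform $j\in N_i$. So $v\le\sum(a_{ij}-m_{ij})^2$, which gives the first claim.

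We have $m_{ij}^+=\tilde m_{ij}-b_{ij}/d$, where $\tilde m_{ij}$ equals $a_{ij}$ with probability $1/d_i$ and $m_{ij}$ otherwise. By Young's inequality,
$$(m_{ij}^+)^2\le\Big(1+\frac1{2d_i}\Big)\tilde m_{ij}^2+\frac{3d_i}{d^2}b_{ij}^2 .$$
Thus $d_i\mathbf E(m_{ij}^+)^2\le(d_i-\frac12)m_{ij}^2+\frac32a_{ij}^2+3\,\mathbf Eb_{ij}^2$. Sum over all pairs. ∎

*Proof of Theorem 1.* Let
$$\Phi=\frac{\|z\|^2}{(1-\gamma)\eta r^2}+dQ(u)+\frac\Psi{12}.$$
With $\eta=1/200$, the two lemmas give
$$\mathbf E\Phi^+\le\frac{\|z\|^2}{\eta r^2}+\Big(d+\frac1{2r}\Big)Q(u)+\frac{\Psi}{12}-\frac2rQ(x)-\frac12Q(x-u)-\frac R{50}.$$
Since $r\ge4$, we have $\frac2rQ(x)+\frac12Q(x-u)\ge\frac1rQ(u)$. The right side is therefore at most the sum of the three terms of $\Phi$, multiplied respectively by $1-\gamma$, $1-\frac1{8\tau}$ and $1-\frac{12}{50d}$. Hence $\mathbf E\Phi^+\le(1-\gamma)\Phi$.

Initially $\|z\|^2=\|u\|^2\le nd$, because $|s_i-x_i^*|\le1-\alpha_i$. Also $\Psi\le nd^2$, so $\Phi\le9nd^2$. At all times
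$$\|x\|_\infty\le\|z\|/r+\|u\|\le\big(1+1/\sqrt{d\rho}\big)\sqrt\Phi=(\tau/d)\sqrt\Phi .$$
Jensen's inequality completes the proof. ∎

## 3 Lower bound for unlimited precision

Take a path $v_0,\dots,v_k$ and attach leaves to $v_0,\dots,v_{k-1}$ until each has degree $d$. Agent $v_k$ has self confidence $1$ and internal opinion $0$ or $1$. All other agents have self confidence $\rho$ and internal opinion $0$. In the first case $x^*=0$. In the second case write $y_j=x^*_{v_j}$, so that $y_k=1$.

**Lemma 3.** *If $d\rho\le1$, then $y_0\ge e^{-6k\sqrt{d\rho}}$.*

*Proof.* A leaf of $v_j$ has equilibrium opinion $(1-\rho)y_j$. Since $\frac1{1-\rho}-(1-\rho)\le4\rho$, the equilibrium equations on the path give
$$y_1\le(1+4d\rho)y_0,\qquad y_{j-1}+y_{j+1}\le(2+4d\rho)y_j\quad(0<j<k).$$
Let $h=6\sqrt{d\rho}$, so that $4d\rho\le h^2/(1+h)$. Then $y_1\le(1+h)y_0$. If $y_j\le(1+h)y_{j-1}$, then
$$y_{j+1}\le\Big(2+\frac{h^2}{1+h}-\frac1{1+h}\Big)y_j=(1+h)y_j .$$
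Hence $1=y_k\le e^{hk}y_0$. ∎

*Proof of Theorem 2.* Run the protocol on both inputs with the same coins and oracle choices. The view of $v_j$ can differ between the runs only after she samples $v_{j+1}$ at a time when that agent's view already differs. So $v_0$ has the same opinion in both runs at time $t$ with probability at least $p=\mathbf P[\mathrm{Bin}(t,1/d)<k]$. On one of the inputs, her expected error is at least $py_0/2$.

If $d\rho\le1$, take $k=\lceil2t/d\rceil$. Then $p\ge1/2$ by Markov's inequality. Lemma 3 and $\tau\le2\sqrt{d/\rho}$ give $y_0\ge e^{-6-24t/\tau}$.

If $d\rho>1$, take $k=1$. Then $y_0\ge1/(2d)$, and $\tau\le2d$ gives $p=(1-1/d)^t\ge e^{-4t/\tau}$. ∎

## 4 Lower bound for every graph

The preceding coupling is of no use on a well-connected graph, where changing one internal opinion can soon change every message. We use Fourier analysis instead. If the agents knew $x^*$ accurately, a product of functions of their separate views would reproduce a character of $s$. We show that every such correlation is exponentially small, by removing the rounds one at a time.

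We need two standard facts, see [19].

**Lemma 4.** *Let $\zeta$ be a standard Gaussian vector in $\mathbb R^m$. If $Y$ is an $\ell$-Lipschitz function of $\zeta$, then $\mathbf P[Y\le\mathbf EY-y]\le e^{-y^2/(2\ell^2)}$ for $y>0$. If $a_1,\dots,a_N\in\mathbb R^m$ have length at most $1$, then $\mathbf E\max_l|a_l\cdot\zeta|\le\sqrt{2\log(2N)}$.*

### 4.1 A Complex Mean-Field Inequality

For $a,b\in\mathbb C^k$ write $a\cdot b=\sum_ja_jb_j$, without conjugation.

**Definition 1.** *For a compact convex set $\mathcal A\subset\mathbb C^k$, let*
$$h_{\mathcal A}(\nu)=\max_{a\in\mathcal A}\operatorname{Re}(a\cdot\nu),\qquad w(\mathcal A)=\mathbf E\,h_{\mathcal A}(\zeta),$$
*where $\zeta$ is a standard Gaussian vector in $\mathbb C^k=\mathbb R^{2k}$.*

The next lemma is in the spirit of the mean-field bounds for positive partition functions of Chatterjee and Dembo [15] and Eldan [16], the latter stated in terms of Gaussian width. We need a version that preserves cancellation among complex terms. Its two complex variables are reminiscent of the phase-space representations of [17], and the smoothing estimate in its proof is the one used for online learning in [18].

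**Lemma 5.** *Let $\mathcal A,\mathcal B\subset\mathbb C^k$ be compact and convex, with $0\in\mathcal A$. Let $B_1,\dots,B_N\in\mathcal B$, and let $P_1,\dots,P_N$ be polynomials on $\mathbb C^k$. Suppose that for some $\Gamma>0$ and all $\nu,\mu\in\mathbb C^k$,*
$$\Big|\sum_lP_l(\nu)e^{B_l\cdot\mu}\Big|\le \Gamma\, e^{h_{\mathcal A}(\nu)+h_{\mathcal B}(\mu)} .$$
*Then, with $\Lambda=\max_{a\in\mathcal A,\,b\in\mathcal B}\operatorname{Re}(a\cdot b)$,*
$$\Big|\sum_lP_l(B_l)\Big|\le \Gamma\exp\Big(\Lambda+\tfrac52\sqrt{w(\mathcal A)w(\mathcal B)}\Big).$$

*Proof.* We may take $\Gamma=1$. Put $w=w(\mathcal A)+w(\mathcal B)$. It suffices to prove the bound $\exp(\Lambda+5w/4)$. Indeed, we can then apply it to $c\mathcal A$, $\mathcal B/c$, $P_l(c\,\cdot)$ and $B_l/c$, and optimize over $c>0$.

For $\theta\in[0,1]$ define
$$F(\theta,\nu,\mu)=\sum_lP_l(\nu+\theta B_l)\,e^{B_l\cdot\mu}.$$
The hypothesis bounds $F$ at $\theta=0$. We want to bound $F(1,0,0)$, which we may assume is nonzero. The function $F$ is holomorphic in $(\nu,\mu)$ and satisfies
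$$\partial_\theta F=\sum_{j=1}^k\partial_{\nu_j}\partial_{\mu_j}F. \tag{3}$$

We compare $\log|F|$ with the smooth function
$$H(\nu,\mu)=\mathbf E\,h_{\mathcal A}(\nu+\zeta)+\mathbf E\,h_{\mathcal B}(\mu+\zeta).$$
We have $H(0,0)=w$, and $H\ge h_{\mathcal A}+h_{\mathcal B}$ by convexity. Almost everywhere, the differential of $h_{\mathcal A}$ at $\nu$ is $\operatorname{Re}(a(\nu)\cdot d\nu)$, where $a(\nu)\in\mathcal A$ attains the maximum. Averaging shows that at every point
$$dH=\operatorname{Re}(a\cdot d\nu+b\cdot d\mu)\quad\text{for some }a\in\mathcal A,\ b\in\mathcal B. \tag{4}$$
By Gaussian integration by parts, the real Laplacian of $H$ in $\nu$ equals $\mathbf E\operatorname{Re}(a(\nu+\zeta)\cdot\zeta)\le w(\mathcal A)$. The same argument applies to $\mu$, so $\Delta H\le w$.

Fix $K>\Lambda+w/4$ and a small $\epsilon>0$, and let
$$U=\log|F|-H-\epsilon\sqrt{1+|\nu|^2+|\mu|^2}-K\theta .$$
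We have $h_{\mathcal A}\ge0$, and $|F|\le C(1+|\nu|)^Ce^{h_{\mathcal B}(\mu)}$ for some $C$. Hence $U\to-\infty$ as $|(\nu,\mu)|\to\infty$, uniformly in $\theta$. Being upper semicontinuous, $U$ attains a finite maximum.

Suppose that a maximum has $\theta>0$, and let $f$ be a local branch of $\log F$ there. Below, the constants in $O(\epsilon)$ depend only on $k,\mathcal A,\mathcal B$. The first-order conditions and (4) give $\nabla_\nu f=a+O(\epsilon)$ and $\nabla_\mu f=b+O(\epsilon)$. Thus
$$\operatorname{Re}(\nabla_\nu f\cdot\nabla_\mu f)\le\Lambda+O(\epsilon).$$

Now take second derivatives in $(\nu,\mu)$ along the directions $(e_j,e_j)$ and $(\mathrm ie_j,-\mathrm ie_j)$, and add them. For $\operatorname{Re}f$ the result is $4\operatorname{Re}\partial_{\nu_j}\partial_{\mu_j}f$, because $f$ is holomorphic. For $H$, which is a function of $\nu$ plus a function of $\mu$, the results sum over $j$ to $\Delta H$. The second-order conditions therefore give
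$$\operatorname{Re}\sum_j\partial_{\nu_j}\partial_{\mu_j}f\le w/4+O(\epsilon).$$
By (3),
$$\operatorname{Re}\partial_\theta f=\operatorname{Re}\Big(\nabla_\nu f\cdot\nabla_\mu f+\sum_j\partial_{\nu_j}\partial_{\mu_j}f\Big)\le\Lambda+\frac w4+O(\epsilon)<K .$$
So $\partial_\theta U<0$, which is impossible at a maximum with $\theta>0$.

The maximum is thus attained at $\theta=0$, where $U\le0$. Evaluating at $(1,0,0)$ gives $\log|F(1,0,0)|\le w+\epsilon+K$. Let $\epsilon\to0$ and then $K\to\Lambda+w/4$. ∎

### 4.2 Decoupling the Agents

We use test functions that must lose modulus in order to acquire a phase. For $0<\lambda\le1/2$ let
$$\mathcal K=\{a\in\mathbb C:\ |a|+\lambda|a-1|\le1\}.$$
This set is compact and convex, lies in the unit disc, and contains $1$ and the disc of radius $1/3$.

**Lemma 6.** *The set $\mathcal K$ is closed under multiplication and contains $e^{\mathrm i\theta-2\lambda|\theta|}$ for all real $\theta$. Moreover, for $a,b\in\mathcal K$ and $|\omega|=1$,*
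$$\frac{|a+\omega b|}2\le\exp\Big(-\frac\lambda4|1-\omega|+\frac{\lambda^2}8\Big).$$

*Proof.* For $a,b\in\mathcal K$,
$$|ab|+\lambda|ab-1|\le|a|\big(|b|+\lambda|b-1|\big)+\lambda|a-1|\le1.$$
For $q=e^{-2\lambda|\theta|}$ we have $|qe^{\mathrm i\theta}-1|\le1-q+q|\theta|$. The second claim thus follows from $\lambda|\theta|\le(1-\lambda)(1/q-1)$.

For the last claim let $e=|a-1|+|b-1|$. Then $|a|^2+|b|^2\le2-\lambda e$, and
$$|a-\omega b|^2\ge2\lambda|a-\omega b|-\lambda^2\ge2\lambda\big(|1-\omega|-e\big)-\lambda^2 .$$
The parallelogram law gives $|a+\omega b|^2\le4-2\lambda|1-\omega|+\lambda^2$. ∎

Fix a set $J\subset V$. Let the $s_j$ with $j\in J$ be independent uniform bits, and let all other internal opinions be $0$. The *view* $Z_i^t$ of agent $i$ consists of $s_i$ and her first $t$ answers. Let $D\ge1$ be as in Theorem 3, fix $T\ge1$, and put
$$\delta=\big(T\log^2d\,/D\big)^{1/4}.$$

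**Lemma 7.** *There is a universal constant $C_0\ge1$ such that, for all $|\omega_j|=1$, all complex functions $|f_i|\le1$ and all $0<\lambda\le1/2$,*
$$\Big|\mathbf E\prod_{j\in J}\omega_j^{s_j}\prod_{i\notin J}f_i(Z_i^T)\Big|\le\exp\Big(-\frac\lambda4\sum_{j\in J}|1-\omega_j|+C_0nT(\lambda^2+\delta)\Big).$$
*The functions $f_i$ may depend on the shared coins.*

*Proof.* Condition on the coins, so that the protocol is deterministic. Let $\mathcal K_i=\mathcal K$ for $i\in J$, and let $\mathcal K_i$ be the closed unit disc otherwise. The gauge of $\mathcal K_i$ is
$$\|a\|_i=\inf\{c>0:a\in c\mathcal K_i\}=\max_{\psi\in\mathcal K_i^\circ}\operatorname{Re}(\psi a),$$
where $\mathcal K_i^\circ=\{\psi:\operatorname{Re}(\psi a)\le1\text{ for all }a\in\mathcal K_i\}$. We have $\|a\|_i\le3|a|$. By Lemma 6, for all $a,b\in\mathbb C$,
$$\|ae^b\|_i\le\|a\|_i\,e^{\operatorname{Re}b+2\lambda|\operatorname{Im}b|}. \tag{5}$$

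Write $\chi=\prod_{j\in J}\omega_j^{s_j}$ and
$$\Gamma_t=\sup\Big|\mathbf E\Big[\chi\prod_{i\in V}f_i(Z_i^t)\Big]\Big|,$$
where the supremum is over functions $f_i$ with values in $\mathcal K_i$. Since $1\in\mathcal K$, it is enough to bound $\Gamma_T$. Independence and Lemma 6 give
$$\Gamma_0\le\exp\Big(-\frac\lambda4\sum_{j\in J}|1-\omega_j|+\frac{n\lambda^2}8\Big).$$
It remains to show, for $1\le t\le T$ and a universal $C$, that
$$\Gamma_t\le\Gamma_{t-1}\,e^{Cn(\lambda^2+\delta)}. \tag{6}$$

*Step 1: writing a round as a bilinear form.* Fix admissible functions $f_i$ at time $t$. Let $f_i(z;j,m)$ be the value of $f_i$ when the previous view is $z$, the oracle picks $j$, and the message of $j$ is $m$. We choose vectors $p_i(z)$ and $q_j(m)$ such that
$$p_i(z)\cdot q_j(m)=\frac{\mathbb 1[j\in N_i]}{d_i}\,f_i(z;j,m). \tag{7}$$

In general, take the basis vectors $q_j(m)=e_{j,m}$. Then (7) defines $p_i(z)$, whose length is at most $\sqrt{S/d_0}$.

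On the complete graph with the unlabeled oracle, $f_i$ does not depend on $j$. There we use $S$ further basis vectors $e_m$ and take
$$q_j(m)=e_m+e_{j,m},\qquad p_i(z)=\frac1{n-1}\sum_mf_i(z;m)\,(e_m-e_{i,m}).$$
In both cases the largest lengths satisfy $p_{\max}q_{\max}\le4/\sqrt D$.

For a tuple $Z$ of views at time $t-1$, let $m_j(Z_j)$ be the next message of agent $j$, and put
$$B_Z=\sum_jq_j(m_j(Z_j)),\qquad P_Z(\nu)=\mathbf E\big[\chi\,\mathbb 1[Z^{t-1}=Z]\big]\prod_i\big(p_i(Z_i)\cdot\nu\big).$$
The oracle choices in round $t$ are independent of each other and of the past. Hence, by (7),
$$\mathbf E\Big[\chi\prod_if_i(Z_i^t)\Big]=\sum_ZP_Z(B_Z).$$

*Step 2: verifying the hypothesis of Lemma 5.* Define the Minkowski sums
$$\mathcal A=\sum_i\operatorname{conv}\{\psi\, p_i(z):\psi\in\mathcal K_i^\circ,\ z\text{ a view}\},$$
$$\mathcal B=\sum_j\operatorname{conv}\{(1\pm2\mathrm i\lambda)\,q_j(m):m\text{ a message}\}.$$
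Then $0\in\mathcal A$ and every $B_Z$ lies in $\mathcal B$. Their support functions are
$$h_{\mathcal A}(\nu)=\sum_i\max_z\|p_i(z)\cdot\nu\|_i,$$
$$h_{\mathcal B}(\mu)=\sum_j\max_m\Big(\operatorname{Re}(q_j(m)\cdot\mu)+2\lambda\,|\operatorname{Im}(q_j(m)\cdot\mu)|\Big).$$

For fixed $\nu$ and $\mu$,
$$\sum_ZP_Z(\nu)e^{B_Z\cdot\mu}=\mathbf E\Big[\chi\prod_i\big(p_i(Z_i^{t-1})\cdot\nu\big)\,e^{q_i(m_i(Z_i^{t-1}))\cdot\mu}\Big].$$
Each factor of this product depends on a single view at time $t-1$. Bound its gauge using (5) and the inequality $y\le e^{y-1}$. The definition of $\Gamma_{t-1}$ then gives
$$\Big|\sum_ZP_Z(\nu)e^{B_Z\cdot\mu}\Big|\le\Gamma_{t-1}\,e^{-n}\,e^{h_{\mathcal A}(\nu)+h_{\mathcal B}(\mu)}. \tag{8}$$

*Step 3: bounding the loss.* By bilinearity, $\Lambda$ is attained at points of the form $a=\sum_i\psi_ip_i(z_i)$ and $b=\sum_j(1\pm2\mathrm i\lambda)q_j(m_j)$, with signs depending on $j$. The principal logarithm of $1\pm2\mathrm i\lambda$ has real part at most $2\lambda^2$, and imaginary part at most $2\lambda$ in absolute value. By (5) and (7),
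$$\Lambda\le\sum_i\frac1{d_i}\sum_{j\in N_i}\big\|(1\pm2\mathrm i\lambda)f_i(z_i;j,m_j)\big\|_i\le ne^{6\lambda^2}\le n+Cn\lambda^2 .$$

An agent has at most $2(dS)^T$ views, and $S\le(d+1)^2$ because $D\ge1$. Applying Lemma 4 to real and imaginary parts yields
$$w(\mathcal A)\le Cn\,p_{\max}\sqrt{T\log d},\qquad w(\mathcal B)\le Cn\,q_{\max}\sqrt{\log d}.$$
So $\sqrt{w(\mathcal A)w(\mathcal B)}=O(n\delta)$. Apply Lemma 5 to (8). The factor $e^{-n}$ cancels the leading term of $\Lambda$, and (6) follows. ∎

### 4.3 Final Lower Bound

*Proof of Theorem 3.* Write $T=t$ and $\kappa=C_1T\sqrt\delta$, where $C_1$ is a large constant depending only on $\rho$. If $c$ is small enough, the assumption on $t$ gives $D\ge1$ and $\kappa\le1$. Since $\kappa=C_1(T^9\log^2d/D)^{1/8}$, we must show that the expected error is at least a constant times $(d_0/d)^{3/2}/(\kappa d)$.

*The equilibrium map.* Iterating (1) shows that $x^*=Ws$, where $W$ is nonnegative with row sums $1$. For neighbors $i,j$ it also gives
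$$W_{ij}\ge(1-\alpha_i)\alpha_j/d_i\ge\rho^2/d.$$
Let $b_i=d_i\alpha_i/(1-\alpha_i)\in[\rho d_0,\,d/\rho]$. The equilibrium equations read
$$b_i(x_i^*-s_i)=\sum_{j\in N_i}(x_j^*-x_i^*).$$
Summing over $i$ gives $\sum_ib_iW_{ij}=b_j$, so the column sums of $W$ are at most $d/(\rho^2d_0)$. The squared spectral norm is at most the largest row sum times the largest column sum. Hence
$$\|W\|_2^2\le d/(\rho^2d_0).$$

*A random character.* Let $J$ be the larger side of a maximum cut of $G$. Then $|J|\ge n/2$, and every $j\in J$ has at least $d_0/2$ neighbors outside $J$. Draw $s$ as in Section 4.2. Let $(\xi_i)_{i\notin J}$ be independent standard Gaussians, and set
$$\sigma=\frac{\kappa d}{\rho^2\sqrt{d_0/2}},\qquad \varphi_j=\sigma\sum_{i\notin J}\xi_iW_{ij},\qquad Y=\sum_{j\in J}\min\{\kappa,\,|1-e^{\mathrm i\varphi_j}|\}.$$

For $j\in J$, the Gaussian $\varphi_j$ has variance at least $\kappa^2$. Its density modulo $2\pi$ is therefore at most $\frac1{\kappa\sqrt{2\pi}}+\frac1{2\pi}$. With probability at least $0.4$ its distance from $2\pi\mathbb Z$ exceeds $\kappa/2$, and then $|1-e^{\mathrm i\varphi_j}|\ge\kappa/\pi$. Thus $\mathbf EY\ge\kappa|J|/8$.

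Call $\xi$ *good* if $Y\ge\mathbf EY/2$. Since $Y\le\kappa|J|$, this has probability at least $1/16$. Also $Y$ is $\sigma\sqrt n\,\|W\|_2$-Lipschitz in $\xi$, so Lemma 4 applies. Together these two bounds give
$$\mathbf P[\xi\text{ is not good}]\le e^{-a},\qquad a=a_0\max\{1,\ nd_0^2/d^3\}, \tag{9}$$
where $a_0\in(0,1)$ depends only on $\rho$.

*Applying the decoupling.* For fixed $\xi$, let
$$\Xi(\xi)=\mathbf E\exp\Big(\mathrm i\sigma\sum_{i\notin J}\xi_i\big(x_i(T)-x_i^*\big)\Big)=\mathbf E\prod_{j\in J}e^{-\mathrm i\varphi_js_j}\prod_{i\notin J}e^{\mathrm i\sigma\xi_ix_i(T)},$$
where the expectation is over $s$ and the execution. If $\xi$ is good, then $Y\ge\kappa n/32$, and Lemma 7 gives
$$|\Xi(\xi)|\le\exp\Big(-\frac{\lambda\kappa n}{128}+C_0nT\lambda^2+\frac{C_0n\kappa^2}{C_1^2T}\Big).$$
Choose $\lambda=\kappa/(256C_0T)$. For large $C_1$ the right side is at most $e^{-K}$, where $K=c_2n\kappa^2/T$ and $c_2>0$ is universal.

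In both cases of the theorem $\delta\ge D^{-1/4}\ge1/d_0$, so $K\ge c_2C_1^2\,n/d_0$. On the other hand $a\le a_0n/d_0$. Enlarging $C_1$, we obtain $K\ge a+\log(2/a_0)$. Now average over $\xi$, using (9) and the Gaussian characteristic function:
$$\mathbf E\exp\Big(-\frac{\sigma^2}2\sum_{i\notin J}\big(x_i(T)-x_i^*\big)^2\Big)=\mathbf E_\xi\,\Xi(\xi)\le e^{-a}+e^{-K}\le e^{-a/2}.$$

By Markov's inequality, the event $\sigma^2n\,\|x(T)-x^*\|_\infty^2\le a/2$ has probability at most $e^{-a/4}\le e^{-a_0/4}$. Consequently
$$\mathbf E\,\|x(T)-x^*\|_\infty\ge\big(1-e^{-a_0/4}\big)\,\frac1\sigma\sqrt{\frac a{2n}}\ \ge\ \frac{c'}{\kappa d}\Big(\frac{d_0}d\Big)^{3/2},$$
where $c'>0$ depends only on $\rho$. This holds on average over $s$, and hence for some $s\in\{0,1\}^n$. ∎
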